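# Polynomial minimax error in TBM and dTBM under a gap in one mode

Claude

*Autonomous unpublished manuscript*

Hu (n.d.) bounds the misclassification error of the MLE by the inverse signal-to-noise ratio, both in the tensor block model (TBM) and in its degree-corrected version (dTBM). The argument for one mode uses the gap between the clusters of that mode and no other gap. A polynomial bound of this kind usually serves as a step towards an exponential one. We show that, under a gap in one mode, there is a range of signal strengths on which no estimator can improve the polynomial rate.

We work with Gaussian noise and $r$ clusters of comparable sizes in each mode, where $r$ exceeds a constant and $p\ge r^{K+1}$. Let $s$ be the squared gap between mode-1 slices in units of the noise variance. The minimax error for mode 1 has the following order.

| | critical gap $s_*$ | $s\le c\,s_*$ | $s\ge C s_*$ |
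|---|---|---|---|
| $K=2$ | $\sqrt{r\log r}$ | $\min\{1,(\log r)/s\}$ | $\exp(-\Theta(\min\{s,s^2/r\}))$, for TBM |
| $K\ge3$ | $r\log r$ | $\min\{1,(\log r)/s\}$ | $\exp(-\Theta(s))$ |

The MLE attains the polynomial rate. The lower bound holds even if the core is known, the clusters have equal sizes, and the other modes have gap $c\log r$. For TBM, the rate becomes exponential once every mode has gap $C\log r$. For TBM with $K\ge3$ and small clusters allowed in mode 1, we also obtain the rate $1/s$ with $r$ fixed and a core gap in every mode, for all $1\le s\lesssim p/\log p$.

## 1 Preliminary

We observe
$$\mathcal Y=\mathcal X+\mathcal E,\qquad \mathcal X=\mathcal S\times_1\boldsymbol\Theta_1\boldsymbol M_1\times_2\cdots\times_K\boldsymbol\Theta_K\boldsymbol M_K .$$
Here $\mathcal S\in\mathbb R^{r\times\cdots\times r}$, the matrix $\boldsymbol M_k$ encodes an assignment $z_k:[p]\to[r]$, and $\boldsymbol\Theta_k$ is positive and diagonal. In TBM, $\boldsymbol\Theta_k=\boldsymbol I$. The noise has i.i.d. $N(0,\sigma^2)$ entries, and we rescale to $\sigma=1$ in the proofs. Throughout,
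$$K\ge2,\qquad r\ge r_0,\qquad p\ge r^{K+1},\qquad m:=p/r\in\mathbb N. \tag{1}$$
The positive constants $r_0,c,C$ depend only on $K$. Unmarked norms are Euclidean or Frobenius. The loss is
$$\ell(\hat z,z)=\frac1p\min_\pi\big|\{i:\pi(\hat z(i))\ne z(i)\}\big|,$$
where $\pi$ ranges over the permutations of $[r]$.

Put $T=\{1\}$ for TBM and $T=[0,\infty)$ for dTBM. The *gap* of mode $k$ is
$$g_k=\sigma^{-2}\min_{i,j:\,z_k(i)\ne z_k(j)}\ \min_{t\in T}\ \|\mathrm{Mat}_k(\mathcal X)_{i:}-t\,\mathrm{Mat}_k(\mathcal X)_{j:}\|^2 .$$
To compare with Hu's notation, suppose that $\boldsymbol\Theta_k=\boldsymbol I$ and all clusters have size $m$. In TBM, $g_k=m^{K-1}\delta_k/\sigma^2$, where $\delta_k$ is the smallest squared distance between two rows of $\mathrm{Mat}_k(\mathcal S)$. In dTBM, if these rows have norms of order one, then $g_k\asymp m^{K-1}\Delta_k^2/\sigma^2$, where $\Delta_k$ is their angle gap.

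In either model, let $\mathcal P(s,s')$ be the set of parameters with all cluster sizes in $[m/2,2m]$, with $g_1\ge s$, and with $g_k\ge s'$ for $k\ge2$. We study
$$R(s,s')=\inf_{\hat z}\ \sup_{\mathcal P(s,s')}\mathbb E\,\ell(\hat z,z_1),$$
where randomized estimators are allowed. The table above describes $R(s,0)$.

The MLE $\hat{\mathcal X}$ minimizes $\|\mathcal Y-\mathcal X'\|$ over all mean tensors of the model, with no constraint on gaps or cluster sizes. Its assignments are denoted by $\hat z_{k,\mathrm{MLE}}$. We allow fitted degrees to vanish, so that the minimum is attained. We write $X_i$ for the $i$th row of $\mathrm{Mat}_1(\mathcal X)$.

## 2 MLE error under TBM and dTBM

We follow the two steps of Hu (n.d.) and keep track of $r$. The Tucker-rank bound used there has complexity $pr+r^K$. To match the lower bound, we need to reduce this to $p\log r$.

**Lemma 1 (Misclassification from signal error).** Suppose that $g_1\ge s$ and the mode-1 cluster sizes lie in $[m/2,2m]$. Let $z':[p]\to[r]$. Let $X'_1,\dots,X'_p$ be vectors such that those with the same $z'$-label are equal (TBM), or are nonnegative multiples of one vector (dTBM). Then
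$$p\,\ell(z',z_1)\le\frac{20}{s}\sum_i\|X_i'-X_i\|^2 .$$
The same holds in every other mode, with the gap of that mode.

*Proof of Lemma 1.* Call node $i$ good if $\|X_i'-X_i\|^2<s/4$. The number $B$ of other nodes is at most $4s^{-1}\sum_i\|X'_i-X_i\|^2$.

Let $i,j$ be good with $z'(i)=z'(j)$. After exchanging them if necessary, $X'_i=tX'_j$ for some $t\in T\cap[0,1]$. Then $\|X_i-tX_j\|<\sqrt s$, so $z_1(i)=z_1(j)$.

Suppose that $v$ true clusters contain no good node. Then $vm/2\le B$. Match each of the other $r-v$ clusters to the $z'$-label of one of its good nodes. These labels are distinct. Each of the $v$ unused labels carries at most $2m$ good nodes, since they all lie in one true cluster. Hence $p\,\ell\le B+2mv\le5B$. □

**Lemma 2 (Polynomial MLE error).** In either model, for every true parameter and every $x\ge0$,
$$\mathbb P\big(\|\hat{\mathcal X}-\mathcal X\|^2>C\sigma^2(p\log r+x)\big)\le e^{-x}. \tag{2}$$
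Consequently, $\mathbb E\,\ell(\hat z_{1,\mathrm{MLE}},z_1)\le C(\log r)/s$ on $\mathcal P(s,0)$.

*Proof of Lemma 2.* Let $V$ be the set of unit tensors $(\mathcal X'-\mathcal X)/\|\mathcal X'-\mathcal X\|$, where $\mathcal X'\neq\mathcal X$ ranges over the possible dTBM fits. These include the TBM fits. The least squares property gives
$$\|\hat{\mathcal X}-\mathcal X\|^2\le2\langle\mathcal E,\hat{\mathcal X}-\mathcal X\rangle, \tag{3}$$
so $\|\hat{\mathcal X}-\mathcal X\|\le2w$ with $w=\sup_{v\in V}|\langle\mathcal E,v\rangle|$.

We bound the packing numbers of $V$ by Dudley's random sampling argument. Take $J$ points of $V$ at mutual distances at least $\varepsilon\in(0,2]$. For any two of them, the inner products with a standard Gaussian tensor have opposite signs with probability at least $\varepsilon/\pi$. Put $d=Kp+r^K$ and $n=d+\lceil2\pi\varepsilon^{-1}\log J\rceil$. By a union bound, there exist $\mathcal G_1,\dots,\mathcal G_n$ on which the $J$ points have distinct sign vectors, with no zero entries.

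For fixed assignments, $\langle\mathcal G_l,\mathcal X'-\mathcal X\rangle$ is a polynomial of degree at most $K+1$ in the $d$ core and degree parameters. By Warren (1968), $n\ge d$ polynomials of degree at most $D$ in $d$ real variables realize at most $(4eDn/d)^d$ sign vectors without zeros. Therefore
$$J\le r^{Kp}\big(4e(K+1)n/d\big)^d .$$
Using $\log(1+y)\le1+y/2$ with $y=(\log J)/d$, we obtain
$$\log J\le2Kp\log r+2d\log(C/\varepsilon).$$
Since $d\le(K+1)p$, the entropy integral gives $\mathbb Ew\le C\sqrt{p\log r}$. The variable $w$ is 1-Lipschitz in $\mathcal E$, so Gaussian concentration proves (2). Integrating (2) and applying Lemma 1 gives the last claim. □

## 3 Polynomial lower bound under TBM and dTBM

We single out a fraction of order $(\log r)/s$ of the mode-1 nodes. Their clusters are at squared distance of order $s$, so the signal that separates them has total energy of order $p\log r$. This is also the entropy of the assignments in the other modes. We will show that randomizing those assignments hides the signal. The remaining mode-1 clusters are separated in a way that reveals nothing about the random assignments.

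Put
$$\kappa=1/40,\qquad h=\lfloor(r-1)/2\rfloor\in[r/3,r/2],\qquad N=2hm.$$
Given $s>0$, take integers $2\le q\le h$ and $r\le u\le m$, and set $n=qu$. We require
$$\lambda:=2sn/N\le\kappa\log r,\qquad\text{and also }\ q\ge\sqrt r\ \text{ if }K=2. \tag{4}$$

**Assignments.** In mode 1, the first $n$ nodes are *hard*. They form clusters $1,\dots,q$, each of size $u$. Let $\boldsymbol M\in\{0,1\}^{p\times q}$ be the membership matrix of these clusters. The other nodes form fixed clusters $q+1,\dots,r$, with sizes as equal as possible.

In each mode $k\ge2$, the first $N$ nodes are *hidden*. They form $2h$ clusters of size $m$, indexed by $(b,\eta)\in[h]\times\{\pm1\}$. The other nodes form $r-2h\in\{1,2\}$ fixed clusters of size $m$. Define $\boldsymbol U_k\in\mathbb R^{p\times h}$ to have row $\eta\boldsymbol e_b^\top$ at a node labelled $(b,\eta)$, and zero rows at the non-hidden nodes. Thus
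$$\boldsymbol U_k^\top\boldsymbol U_k=2m\boldsymbol I,\qquad \boldsymbol U_k^\top\boldsymbol 1=0.$$

**Pattern.** We define $H\in\mathbb R^{q\times h\times\cdots\times h}$. For $K\ge3$, let
$$H(a,b_2,\dots,b_K)=\mathbb 1\{a+b_2+\dots+b_K\equiv0 \pmod h\}.$$
In each mode, the slices of $H$ are orthogonal and have equal norms.

For $K=2$, choose $H\in\{\pm1\}^{q\times h}$ so that any two distinct rows, and any two distinct columns, have cosine at most $1/2$ in absolute value, and so that
$$\Psi:=\frac1{h^2}\sum_{b,b'}\cosh\Big(\frac\lambda q\langle H_{:b},H_{:b'}\rangle\Big)\quad\text{satisfies}\quad\log\Psi\le6r^{\kappa-1}+\frac{\lambda^2}q. \tag{5}$$
Such a matrix exists. With i.i.d. uniform signs, the cosine condition fails with probability at most $q^2e^{-h/8}+h^2e^{-q/8}<1/2$. Also $\Psi\ge1$, and
$$\mathbb E\log\Psi\le\log\mathbb E\Psi\le\log\big(e^\lambda/h+e^{\lambda^2/(2q)}\big)\le3r^{\kappa-1}+\lambda^2/(2q).$$
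By Markov's inequality, (5) fails with probability at most $1/2$.

**Mean tensor.** Let
$$\mathcal T=\beta\,H\times_1\boldsymbol M\times_2\boldsymbol U_2\times_3\cdots\times_K\boldsymbol U_K,$$
where $\beta>0$ is chosen so that each hard mode-1 slice has squared norm $2s$. Then $\|\mathcal T\|^2=2sn=\lambda N$, and each hidden slice in a mode $k\ge2$ has squared norm $\lambda$.

Let $f(i)=0$ on hard nodes and $f(i)=z_1(i)$ otherwise. Let $\omega(j)=0$ on hidden nodes, and let $\omega(j)\in\{1,2\}$ index the fixed cluster of $j$ otherwise. Set
$$\mathcal X=\mathcal T+L\mathcal B+L'\boldsymbol 1,\qquad\mathcal B(i,j_2,\dots,j_K)=f(i)\sum_{k\ge2}\omega(j_k). \tag{6}$$
As the hard and hidden labels vary, (6) gives a finite family of TBMs with one common core. The tensor $\mathcal B$ does not depend on these labels.

**Lemma 3 (Gaps in the family).** For suitable $L$ and $L'$, every member of (6) has $g_1\ge s$ and $g_k\ge\lambda/4$ for $k\ge2$, under both definitions of the gap.

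*Proof of Lemma 3.* The TBM gap is at least the dTBM gap, so we treat the latter. Let $\Pi$ subtract from a vector the mean of its entries. For fixed $x,y$,
$$\min_{t\ge0}\|x+L'\boldsymbol1-t(y+L'\boldsymbol1)\|\longrightarrow\|\Pi(x-y)\|\quad\text{as }L'\to\infty .$$
We therefore bound $\|\Pi(x-y)\|^2$ for slices $x,y$ of $\mathcal T+L\mathcal B$ from different clusters.

For two hard nodes, the slices have mean zero, squared norm $2s$, and cosine at most $1/2$. This gives $\|\Pi(x-y)\|^2\ge2s$.

For two hidden nodes, the slices of $\mathcal B$ agree, and the slices of $\mathcal T$ are at squared distance at least $\lambda$. Their difference is supported on at most a fraction $n/p\le1/2$ of the coordinates. Cauchy–Schwarz then gives $\|\Pi(x-y)\|^2\ge\lambda/2$.

For any other pair, the slices of $\mathcal B$ differ by a nonconstant vector, so $\|\Pi(x-y)\|\to\infty$ as $L\to\infty$. Since the family is finite, we can choose $L$ and then $L'$ large enough for all its members. □

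We now put a prior on the family. Draw the hard labels, the hidden labels of mode 2, and, if $K\ge3$, the hidden labels of mode 3. These assignments are independent and uniform subject to the prescribed cluster sizes. All other labels are fixed. Let $I$ be the mutual information between $z_1$ and $\mathcal Y$.

**Lemma 4 (Information about the hard labels).** Under (4),
$$I\le2r\log m+\begin{cases}N\,(6r^{\kappa-1}+\lambda^2/q),&K=2,\\ r^2/10,&K\ge3.\end{cases}$$

*Proof of Lemma 4.* After subtracting the known terms in (6), we observe $\mathcal T+\mathcal E$. Let $P_{z_1}$ be its law given $z_1$, and let $Q$ be the law of $\mathcal E$. Then
$$I\le\max_{z_1}\mathrm{KL}(P_{z_1}\|Q)\le\max_{z_1}\log\big(1+\chi^2(P_{z_1}\|Q)\big)=\max_{z_1}\log\mathbb E\exp\langle\mathcal T,\mathcal T'\rangle, \tag{7}$$
where $\mathcal T,\mathcal T'$ are independent draws given $z_1$.

If $v\ge8$, then $Dv$ i.i.d. uniform labels in $[D]$ are exactly balanced with probability
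$$\frac{(Dv)!}{(v!)^DD^{Dv}}\ge(e\sqrt v)^{-D}\ge v^{-D}. \tag{8}$$
Thus, when bounding the expectation of a nonnegative function, we may replace one balanced hidden assignment by i.i.d. uniform labels at the cost of a factor $m^r$.

*Case $K=2$.* Writing $(b_j,\eta_j)$ and $(b'_j,\eta'_j)$ for the hidden labels, we have
$$\langle\mathcal T,\mathcal T'\rangle=\frac\lambda q\sum_{j\le N}\eta_j\eta_j'\langle H_{:b_j},H_{:b_j'}\rangle .$$
The expectation in (7) is therefore at most $m^{2r}\Psi^N$. Now apply (5).

*Case $K\ge3$.* Fix all indices of $\mathcal T$ except those of modes 2 and 3. The resulting matrix is zero or equals $\pm\beta\boldsymbol U_2\boldsymbol P\boldsymbol U_3^\top$ for a permutation matrix $\boldsymbol P$. The sign and $\boldsymbol P$ are the same for $\mathcal T'$.

Put $\boldsymbol A_k=\boldsymbol U_k^\top\boldsymbol U_k'$. Each nonzero matrix has squared norm $4m^2h\beta^2$, and its inner product with its counterpart in $\mathcal T'$ is
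$$\beta^2\langle\boldsymbol P^\top\boldsymbol A_2\boldsymbol P,\boldsymbol A_3\rangle\le\beta^2\|\boldsymbol A_2\|\,\|\boldsymbol A_3\|.$$
Summing over the matrices and using $\|\mathcal T\|^2=2hm\lambda$, we get
$$\langle\mathcal T,\mathcal T'\rangle\le\frac\lambda{2m}\|\boldsymbol A_2\|\,\|\boldsymbol A_3\|\le\frac\lambda{4m}\big(\|\boldsymbol A_2\|^2+\|\boldsymbol A_3\|^2\big). \tag{9}$$

The factor $\log r$ in the final rate comes from the inequality
$$\frac1h\sum_{b=1}^h\cosh x_b\le\exp\Big(\frac{2\|x\|^2}{\log h}\Big),\qquad x\in\mathbb R^h. \tag{10}$$
To check it, suppose first that $\|x\|\ge\frac12\log h$. The left side is at most $e^{\|x\|}$, which suffices. Otherwise $\cosh x_b\le1+x_b^2\sqrt h/2$, so the left side is at most $1+\|x\|^2/(2\sqrt h)$, which also suffices.

Fix a balanced $\boldsymbol U$, and let $\boldsymbol U'$ have i.i.d. uniform hidden labels. Let $\boldsymbol G$ be an independent $h\times h$ standard Gaussian matrix. Applying (10) to each hidden row of $\boldsymbol U'$ gives
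$$\begin{aligned}
\mathbb E\exp\Big(\frac\lambda{4m}\|\boldsymbol U^\top\boldsymbol U'\|^2\Big)
&=\mathbb E\exp\Big(\sqrt{\tfrac\lambda{2m}}\,\langle\boldsymbol U\boldsymbol G,\boldsymbol U'\rangle\Big)\\
&\le\mathbb E\exp\Big(\frac{2\lambda\|\boldsymbol G\|^2}{\log h}\Big)
=\Big(1-\frac{4\lambda}{\log h}\Big)^{-h^2/2}\le e^{r^2/20}.
\end{aligned}$$
Here we used $\|\boldsymbol U\boldsymbol G\|^2=2m\|\boldsymbol G\|^2$ and $4\lambda/\log h\le8\kappa=1/5$. Since $\boldsymbol A_2$ and $\boldsymbol A_3$ are independent, (8) and (9) bound the expectation in (7) by $(m^re^{r^2/20})^2$. □

**Lemma 5 (Error on the hard nodes).** If
$$I+\log2\le0.15\,n\log q, \tag{11}$$
then every estimator satisfies $\mathbb P\big(\ell(\hat z,z_1)>n/(10p)\big)\ge1/2$ under the prior.

*Proof of Lemma 5.* Fix a deterministic guess $z'$. There are at most $r^q$ ways to match its labels to the $q$ hard labels. For a fixed matching and i.i.d. uniform hard labels, the hard nodes are correct independently, each with probability at most $1/q$. By (8),
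$$\mathbb P\big(p\,\ell(z',z_1)\le n/10\big)\le r^qu^q\binom n{\lfloor n/10\rfloor}q^{-0.9n}\le q^{-0.3n}.$$
The last step uses $\binom n{\lfloor n/10\rfloor}\le2^{n/2}$ and $ru\le u^2\le2^{u/10}$.

Fano's inequality says that if every deterministic guess succeeds with probability at most $p_0$, then every estimator succeeds with probability at most $(I+\log2)/\log(1/p_0)$. By (11), this is at most $1/2$. □

**Theorem 1 (Polynomial minimax error).** Assume (1). Let $s_*=\sqrt{r\log r}$ for $K=2$ and $s_*=r\log r$ for $K\ge3$. In both TBM and dTBM, for $0<s\le cs_*$ and $0\le s'\le c\log r$,
$$c\min\Big\{1,\frac{\log r}s\Big\}\le R(s,s')\le\sup_{\mathcal P(s,s')}\mathbb E\,\ell(\hat z_{1,\mathrm{MLE}},z_1)\le C\min\Big\{1,\frac{\log r}s\Big\}.$$
The lower bound holds on a subfamily with a single known core, all degrees equal to one, and all clusters of size exactly $m$.

*Proof of Theorem 1.* The upper bound is Lemma 2. The classes shrink as $s$ grows, so for the lower bound we may assume $\kappa\log r\le s\le\kappa s_*/8$. Take
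$$u=m,\qquad q=\lfloor\kappa h(\log r)/s\rfloor .$$
Then $2\le q\le h$, and $q\ge\sqrt r$ when $K=2$. Moreover,
$$\lambda=sq/h\in[\tfrac12\kappa\log r,\ \kappa\log r].$$
So (4) holds. By Lemma 3, the family lies in $\mathcal P(s,\frac18\kappa\log r)$.

We check (11). Below, $o(\cdot)$ refers to $r\to\infty$, uniformly in $p$ and $s$. Since $m\ge r^2$, we have $2r\log m+\log2=o(m)$.

For $K\ge3$, Lemma 4 gives $I+\log2\le0.1m+o(m)$, whereas $0.15\,n\log q\ge0.3m\log2>0.2m$.

For $K=2$, we have
$$6Nr^{\kappa-1}\le6nr^{\kappa-1/2}=o(n),\qquad \frac{N\lambda^2}q=\frac{2ns^2}h\le6(\kappa/8)^2n\log r\le0.1\,n\log q .$$

Thus (11) holds in both cases when $r\ge r_0$. By Lemma 5, the risk is at least
$$\frac n{20p}=\frac q{20r}\ge\frac{\kappa\log r}{120\,s}.\qquad\square$$

For fixed $r$, the range of $s$ in Theorem 1 is bounded. Shrinking the hard clusters, instead of reducing their number, gives a range that grows with $p$. It also allows us to impose Hu's core gap $\delta_{\min}=\min_k\delta_k$ on every mode.

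**Theorem 2 (Polynomial minimax error with small clusters).** Assume (1) and $K\ge3$. Consider the TBMs with $\delta_{\min}\ge\delta$ whose clusters are nonempty in mode 1 and have size $m$ in the other modes. If $s:=m^{K-1}\delta/\sigma^2$ satisfies $0<s\le cp/(r^2\log p)$, then over this class
$$\inf_{\hat z}\sup\mathbb E\,\ell(\hat z,z_1)\asymp\min\Big\{1,\frac{\sigma^2r^{K-1}\log r}{p^{K-1}\delta}\Big\}.$$

*Proof of Theorem 2.* For the lower bound we may again assume $s\ge\kappa\log r$. Take
$$q=h,\qquad u=\lfloor\kappa m(\log r)/s\rfloor.$$
For small enough $c$, we have $r+\log p\le u\le m$ and $\lambda=su/m\le\kappa\log r$.

In the core of $\mathcal T$, the $h$ hard slices are orthogonal with squared norm $2\delta$. In each other mode, the $2h$ hidden slices have squared norm $\delta$ and are pairwise orthogonal or opposite. All remaining core gaps of (6) tend to infinity with $L$. Hence $\delta_{\min}\ge\delta$.

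Lemma 4 gives $I\le r^2/10+2r\log p$, while $n\log q\ge\frac r3(r+\log p)\log\frac r3$. So (11) holds, and the risk is at least $hu/(20p)\ge c(\log r)/s$.

For the upper bound, let $\tilde{\mathcal X}$ be a mean tensor of the class nearest to the MLE. It exists because the class is closed, and it satisfies $\|\tilde{\mathcal X}-\mathcal X\|\le2\|\hat{\mathcal X}-\mathcal X\|$. Both $\tilde{\mathcal X}$ and $\mathcal X$ have mode-1 gap at least $s$. They therefore induce the same partition of the nodes with $\|\tilde X_i-X_i\|^2<s/4$. Thus $p\,\ell\le4\|\tilde{\mathcal X}-\mathcal X\|^2/s$, and (2) finishes the proof. □

**Remark 1.** The minimax misclassification rates known to us for Gaussian mixtures are exponential above the consistency threshold. Examples are Lu and Zhou (2016), Ndaoud (2022), and Lyu and Xia (2022) for low-rank centers with enough signal strength. Han et al. (2022) and Hu and Wang (2023) prove exponential upper bounds in TBM and dTBM under a gap in every mode. Even et al. (2024) prove a constant lower bound for $s\lesssim\log r$ in Gaussian mixtures.

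The closest work is Even et al. (2025), which treats the row and column gaps in biclustering separately. In our setting, its sufficient conditions for row recovery are, up to logarithms, that both gaps are large or that $s\gtrsim\sqrt r$. Theorem 1 determines the error when the column gap is small and the row gap is below $c\sqrt{r\log r}$. We are not aware of an earlier lower bound of order $(\log r)/s$.

The effect can be large. Take TBM with $K\ge3$, $r=p^{1/(K+1)}$ and $s=cr\log r$. An oracle who knows the core and the other assignments has expected error at most $re^{-s/8}$, and so recovers $z_1$ exactly with high probability. If only the core is known, every estimator misclassifies order $p/r$ nodes in the worst case.

**Remark 2.** Several ingredients have precedents. The complexity $p\log r$ appears in the Frobenius risk for biclustering in Gao et al. (2016). Second moment bounds over random partitions are developed in Banks et al. (2018), and sign-symmetrized clusters are used in Even et al. (2025). The case $K=2$ of Lemma 4 is a soft-covering argument in the sense of Wyner (1975).

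## 4 Minimax error beyond the polynomial range

We now show that the ranges of $s$ and $s'$ in Theorem 1 are sharp up to constants for TBM. The range of $s$ is also sharp for dTBM when $K\ge3$.

We use the standard Gaussian splitting device. Draw an independent standard Gaussian tensor $\mathcal W$. Then $\mathcal Y+\mathcal W$ and $\mathcal Y-\mathcal W$ are independent, with mean $\mathcal X$ and noise variance 2. Let $\bar{\mathcal X}$ be the MLE computed from the first copy. Each of its mode-1 clusters determines a point in TBM and a ray in dTBM. Let $\bar z(i)$ be the cluster whose point or ray is nearest to the $i$th slice of the second copy.

**Lemma 6 (Error after reassignment).** On $\mathcal P(s,0)$, in either model,
$$\mathbb E\,\ell(\bar z,z_1)\le\mathbb P\big(\|\bar{\mathcal X}-\mathcal X\|^2>sm/32\big)+3re^{-s/128}.$$

*Proof of Lemma 6.* Condition on a first copy with $\|\bar{\mathcal X}-\mathcal X\|^2\le sm/32$. Each true cluster $a$ contains a node $j_a$ with $\|\bar X_{j_a}-X_{j_a}\|\le\sqrt s/4$. By the proof of Lemma 1, these nodes have distinct fitted labels. In dTBM, $\bar X_{j_a}\ne0$ because $\|X_{j_a}\|\ge\sqrt s$. The fitted points or rays are therefore $V_a=\{t\bar X_{j_a}:t\in T\}$ for $a\in[r]$.

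Let $z_1(i)=a$ and write $X_i=\rho X_{j_a}$, with $\rho=1$ in TBM. Then $\operatorname{dist}(X_i,V_a)\le\rho\sqrt s/4$. For $a'\ne a$ and $t\in T$, the definition of the gap and rescaling give
$$\|X_i-tX_{j_{a'}}\|\ge\max\{1,\rho,t\}\sqrt s .$$
Hence
$$\operatorname{dist}(X_i,V_{a'})\ge\tfrac34\max\{1,\rho\}\sqrt s\ge\operatorname{dist}(X_i,V_a)+\sqrt s/2.$$

The comparison between $V_a$ and $V_{a'}$ depends only on the projection of the fresh noise onto the span of $X_i,\bar X_{j_a},\bar X_{j_{a'}}$. For $a'$ to be preferred, this projection must have norm at least $\sqrt s/4$. Since $\mathbb P(\chi^2_d\ge x)\le2^{d/2}e^{-x/4}$, this has probability at most $3e^{-s/128}$. Sum over $a'$ and average over $i$. □

**Theorem 3 (Exponential minimax error).** Assume (1). The following hold, with implicit constants depending only on $K$.

(a) In TBM and dTBM, if $s\ge Cr\log r$, then $R(s,0)=\exp(-\Theta(s))$.

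(b) In TBM with $K=2$, if $s\ge C\sqrt{r\log r}$, then $R(s,0)=\exp(-\Theta(\min\{s,s^2/r\}))$.

(c) In TBM, if $s\ge s'\ge C\log r$, then $R(s,s')=\exp(-\Theta(s))$.

*Proof of Theorem 3.*

*Upper bound in (a).* Here $sm\ge Cp\log r$. By (2), the probability in Lemma 6 is at most $e^{-csm}$.

*Upper bound in (c).* Fix $x\ge sm/32$, and suppose that $x<\|\bar{\mathcal X}-\mathcal X\|^2\le2x$. By Lemma 1, after relabelling, each fitted assignment has at most $y=40x/s'$ errors. In one mode, the number of such assignments is at most
$$\sum_{j\le y}\binom pjr^j\le r^{2y}(1+1/r)^p\le r^{2y}e^m .$$
For fixed assignments, $\bar{\mathcal X}-\mathcal X$ lies in a fixed subspace of dimension at most $r^K+1$. By (3), the projection of the noise onto this subspace has squared norm above $x/4$. The event therefore has probability at most
$$\exp\big(2Ky\log r+Km+r^K-x/32\big)\le e^{-x/64},$$
where we used $r^K\le m\le32x/s$ and $s\ge s'\ge C\log r$. Sum over $x=2^jsm/32$ for $j\ge0$, and apply Lemma 6.

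*Upper bound in (b).* Put $\tilde s=\min\{s,s^2/r\}$, so that $\tilde s\ge C\log r$. For $z':[p]\to[r]$, let $\boldsymbol P'$ be the orthogonal projection onto the vectors that are constant on its clusters. Let $\boldsymbol P$ correspond to $z_1$. We use $k$-means on the rows, which maximizes $\|\boldsymbol P'\mathcal Y\|^2$. It can select $z'$ only if
$$D:=\|(\boldsymbol I-\boldsymbol P')\mathcal X\|^2\le-2\langle\mathcal E,(\boldsymbol I-\boldsymbol P')\mathcal X\rangle+\langle\mathcal E\mathcal E^\top,\boldsymbol P'-\boldsymbol P\rangle. \tag{12}$$

Suppose that $p\,\ell(z',z_1)=y\ge1$. Lemma 1 gives $D\ge ys/20$. The matrix $\boldsymbol P'-\boldsymbol P$ has nonpositive trace and operator norm at most one. Approximating each true cluster indicator by its matched indicator gives
$$\|\boldsymbol P'-\boldsymbol P\|^2\le2\|(\boldsymbol I-\boldsymbol P')\boldsymbol P\|^2\le8y/m.$$
If (12) holds, one of its two noise terms is at least $D/2$. By the Gaussian tail bound and the Hanson–Wright inequality, this has probability at most
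$$e^{-D/32}+2\exp\big(-c\min\{D^2/(ry),D\}\big)\le3e^{-c_1y\tilde s}$$
for an absolute constant $c_1>0$.

Up to relabelling, at most $(epr/y)^y$ assignments have $y$ errors. When $y\ge pe^{-c_1\tilde s/4}$, this number is at most $e^{c_1y\tilde s/2}$. Hence
$$\mathbb E\,\ell\le e^{-c_1\tilde s/4}+3\sum_{y\ge1}e^{-c_1y\tilde s/2}\le e^{-c\tilde s}.$$

*Lower bounds.* Start with clusters of size $m$. Relabel a fixed set of $\lfloor m/4\rfloor$ mode-1 nodes from cluster 1, independently and uniformly in $\{1,2\}$. On this family, $p\,\ell$ is the Hamming distance. Moving an estimate to the nearest member of the family at most doubles its loss. Now test each random label with all other mode-1 labels revealed. By the Bretagnolle–Huber inequality, the risk is at least
$$(c/r)\,e^{-D_0}, \tag{13}$$
where $D_0$ is any upper bound on the Kullback–Leibler divergences in these tests.

First take a diagonal core with entries $(2s/m^{K-1})^{1/2}$. Every mode has gap at least $s$ under both definitions, and we may take $D_0=2s$. This gives the lower bound $e^{-Cs}$ in all three parts.

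It remains to prove the bound $e^{-Cs^2/r}$ in (b). Arrange the $N$ hidden columns of Section 3 in $hm$ fixed pairs, with $m$ pairs for each $b\in[h]$. Give pair $j$ the labels $(b,\xi_j)$ and $(b,-\xi_j)$, where the $\xi_j$ are i.i.d. uniform signs. Let core row 1 equal $\eta\sqrt{s/N}$ on cluster $(b,\eta)$ and zero on the fixed clusters. Let row 2 be its negative, and let the other rows be widely spaced large constants. Then $g_1\ge s$.

The data relevant to one test reduce to independent pairs
$$Y_j=\pm\alpha\xi_j+N(0,1),\qquad Z_j=\sqrt\nu\,\xi_j+N(0,1),\qquad j\le hm,$$
with $\alpha^2=s/(hm)$ and $\nu=(2m-1)\alpha^2\le2s/h$. Here $Y_j$ comes from the tested row, whose label fixes the sign. The variable $Z_j$ comes from the other rows of clusters 1 and 2.

Let $\mu=\mathbb E[\xi_j\mid Z_j]=\tanh(\sqrt\nu Z_j)$. For a standard normal $G$,
$$\mathbb E\mu^2=\mathbb E[\xi_j\mu]=\mathbb E\tanh(\nu+\sqrt\nu\,G)\le\nu,$$
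because $\tanh$ is odd and 1-Lipschitz. Given $Z_j$, the two densities of $Y_j$ are $\varphi(y)(1\pm\mu\tanh\alpha y)$, where $\varphi$ is the equal mixture of $N(\alpha,1)$ and $N(-\alpha,1)$. By the symmetry of $\varphi$ and the convexity of $\operatorname{artanh}$ on $[0,1)$, their divergence is
$$2\,\mathbb E_\varphi\big[\mu\tanh(\alpha Y)\operatorname{artanh}(\mu\tanh\alpha Y)\big]\le2\mu^2\,\mathbb E_\varphi[\alpha Y\tanh\alpha Y]=2\mu^2\alpha^2 .$$
We may thus take $D_0=2\nu s\le12s^2/r$ in (13). Since $s^2/r\ge\log r$, the claim follows. □

**Remark 3.** The upper bound in (b) is a version in expectation of Theorem 2 of Even et al. (2024). The lower bound in (b) adapts the random-center idea of Ndaoud (2022). For fixed $r$, rates of the form (c) go back to the tensor papers cited in Remark 1. We include these bounds because they locate the boundary of the polynomial range.

Matrices and higher-order tensors behave differently at that boundary. For $K\ge3$, multiplying $s$ by a constant takes the minimax error from order $1/r$ down to $\exp(-\Theta(r\log r))$. For TBM with $K=2$, the error is $r^{-\Theta(1)}$ on both sides of $s_*$.

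We have not determined the leading constants, or the dTBM rate for $K=2$ and $\sqrt{r\log r}\ll s\ll r\log r$. The upper bounds in Theorem 3 use reassignment or $k$-means, so they make no claim about the MLE itself.

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64(7).

Even, B., Giraud, C., and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Even, B., Giraud, C., and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

Gao, C., Lu, Y., Ma, Z., and Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. *Journal of Machine Learning Research*, 17.

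Han, R., Luo, Y., Wang, M., and Zhang, A. R. (2022). Exact clustering in tensor block model: Statistical optimality and computational limit. *Journal of the Royal Statistical Society, Series B*, 84(5).

Hu, J. (n.d.). (Polynomial) MLE error in dTBM and TBM. Note.

Hu, J. and Wang, M. (2023). Multiway spherical clustering via degree-corrected tensor block models. *IEEE Transactions on Information Theory*, 69(6).

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Lyu, Z. and Xia, D. (2022). Optimal clustering by Lloyd algorithm for low-rank mixture model. arXiv:2207.04600.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50(4).

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.

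Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179.
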